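\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{An Inner Bound for Interference Channels with Generalized Feedback that is Tight for a Class of Injective Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an inner bound on the capacity region of the two-user discrete memoryless interference channel with generalized feedback. The senders decode part of each other's message, describe jointly what both have observed, and describe separately what only one has observed. The bound contains the superposition-only region of Yang and Tuninetti and a corrected form of the noisy network coding region of Zaidi; we show that a correction is necessary. We then prove a matching converse for a class of injective channels. This gives the capacity region of every El Gamal--Costa deterministic channel with intermittent feedback, when the feedback states are known to both receivers and, strictly causally, to both senders. If only the senders know the states, the same region is within two bits per user of capacity. On an explicit family of channels in the class, indexed by an integer $L$, user~1 attains rate $4L$, whereas Zaidi's region, decode-and-forward codes with or without binning, and time sharing among these give at most $3L+2$.
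\end{abstract}

\section{Introduction}\label{secI}

In an interference channel (IC) with generalized feedback, each sender overhears a channel output and can use it to cooperate with the other sender. Most coding schemes for this model add one of two forms of relaying to Han--Kobayashi rate splitting \cite{HK81}. In the first form, a sender decodes part of the other message. This is the approach of Suh and Tse \cite{ST11}, Prabhakaran and Viswanath \cite{PV11}, and Yang and Tuninetti \cite{YT11}. It produces correlated inputs, but only from information that can be decoded; the addition of compress-and-forward is left open in \cite{YT11}. In the second form, a sender compresses what it overhears, as in noisy network coding \cite{LKGC11} and quantize-map-and-forward \cite{ADT11}. Zaidi \cite[Theorem~1]{Z14} stated a general inner bound of this type. Its senders decode nothing, but their inputs are independent given a time-sharing variable.

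Few capacity regions are known. For the injective deterministic IC, the region was found by El Gamal and Costa \cite{EGC82} without feedback (see \cite{CM09} for noisy outputs), and by Suh and Tse \cite[Theorem~5]{ST11} with perfect feedback on both links. Between these extremes there are results for linear channels \cite{SAYS11,QPG15}, including the capacity region with intermittent feedback due to Karakus, Wang and Diggavi \cite{KWD13,KWD15}. For nonlinear injective channels there are an inner bound for intermittent feedback \cite{Z14}, bounds for rate-limited feedback \cite{VSA12}, and the capacity region of a one-sided channel with one-way cribbing \cite{KOP15a}. To our knowledge, the capacity region of the general injective deterministic IC with intermittent feedback was not known.

In this paper, we first prove an inner bound for arbitrary finite-alphabet channels (Theorem~\ref{th1}). It combines the two forms of relaying with a third, in which the senders forward coherently a description of what they have both observed. The bound contains the superposition-only region of \cite{YT11} and a corrected form of the region of \cite{Z14}, whose printed form can exceed capacity (Proposition~\ref{prop1}). Next, we show that the bound is tight for a class of injective channels whose state is seen by all four terminals (Theorem~\ref{th2}). This settles the intermittent feedback problem when the receivers know the states, and settles it to within two bits per user when only the senders do (Corollary~\ref{cor1}). We do not claim that Theorem~\ref{th1} contains the binning region of \cite{YT11}. We do show that it reaches points far outside the convex hull of that region and the region of \cite{Z14} (Proposition~\ref{prop2}).

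The third form of relaying is not itself new. It appears in \cite{KWD13} for the linear IC, in the cooperative binning of Kolte, \"Ozg\"ur and Permuter \cite{KOP15b} for relay and multiaccess channels, and in \cite{LS13} for a common channel state. Our contributions are its combination with the other two forms in one single-letter bound, and the converse for nonlinear channels.

\section{Problem Setup}\label{secII}

A two-user IC with generalized feedback (IC-GF) is a memoryless channel $P(y_1,y_2,y_3,y_4|x_1,x_2)$ on finite alphabets. Encoder $k\in\{1,2\}$ chooses $X_k$ and observes $Y_k$, and Decoder $k$ observes $Y_{k+2}$. We write $k'=3-k$.

\begin{definition}
A code of length $n$ has independent messages $W_k$, uniform on $[1:2^{nR_k}]$, encoders $X_k[i]=\phi_{k,i}(W_k,Y_k^{i-1})$, and decoders $\hat W_k=\psi_k(Y_{k+2}^n)$. The pair $(R_1,R_2)$ is achievable if both error probabilities tend to zero along some sequence of codes. The capacity region $\mc C$ is the closure of the set of such pairs.
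\end{definition}

Logarithms are binary and typicality is as in \cite{GK11}. For $s\in\{0,1\}$, the symbol $s{\cdot}y$ means $y$ if $s=1$ and an erasure if $s=0$. For $D\subseteq\{1,2\}$, we put $D^c=\{1,2\}\setminus D$, $U_D=(U_k)_{k\in D}$ and $V_D=(V_k)_{k\in D}$.

\section{Interference Channel with Generalized Feedback}\label{secIII}

\subsection{Inner Bound}

Write $G=(U_0,A_1,A_2)$, and consider finite-alphabet distributions
\begin{align}
&p(u_0)\,p(a_1,u_1,x_1|u_0)\,p(a_2,u_2,x_2|u_0)\,P(y_1,y_2,y_3,y_4|x_1,x_2)\nonumber\\
&\qquad\cdot p(v_0|g,z)\,p(v_1|g,v_0,u_1,x_1,y_1)\,p(v_2|g,v_0,u_2,x_2,y_2).\label{pmf}
\end{align}
Here $Z$ is any variable that both encoders can compute, that is,
\begin{equation}
Z=\zeta_1(G,U_1,X_1,Y_1)=\zeta_2(G,U_2,X_2,Y_2)\quad\text{almost surely}\label{common}
\end{equation}
for some functions $\zeta_1,\zeta_2$. For $D\subseteq\{1,2\}$, let
\begin{align*}
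E_k(D)&=I(X_k,U_D;Y_{k+2},V_0,V_{D^c}|G,U_{D^c})\\
&\qquad-I(V_D;X_{k'},Y_1,Y_2|G,U_1,U_2,X_k,Y_{k+2},V_0,V_{D^c}),\\
E_k^*&=I(G,U_1,U_2,X_k;Y_{k+2})-I(V_0,V_1,V_2;X_{k'},Y_1,Y_2|G,U_1,U_2,X_k,Y_{k+2}).
\end{align*}
A pair $(R_1,R_2)$ belongs to $\mc R^{\text{in}}$ if there are a distribution \eqref{pmf} and splittings $R_k=R_{kc}+R_{k0}+R_{kk}$ into nonnegative parts such that, for each $k$ with $R_k>0$,
\begin{subequations}\label{region}
\begin{align}
R_{kc}&\le I(A_k;Y_{k'}|U_0,A_{k'},U_{k'},X_{k'}),\label{reg-a}\\
R_{kk}+\sum_{j\in D}R_{j0}&\le E_k(D)\qquad\text{for all }D\subseteq\{1,2\},\label{reg-b}\\
R_k+R_{k'c}+R_{k'0}&\le E_k^*.\label{reg-c}
\end{align}
\end{subequations}

\begin{theorem}\label{th1}
For every finite-alphabet IC-GF, $\mc R^{\text{in}}\subseteq\mc C$.
\end{theorem}

\textbf{Proof:} See Section~\ref{secV}.

We record a second form of the bounds. Put $r_0=I(V_0;Z|G)$ and $r_k=I(V_k;X_k,Y_k|G,V_0,U_k)$ for $k=1,2$. Given the variables on which it is drawn in \eqref{pmf}, $V_0$ has entropy $H(V_0|G)-r_0$, and $V_k$ has entropy $H(V_k|G,V_0,U_k)-r_k$. Expanding the mutual informations therefore gives
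\begin{align}
E_1(D)+\sum_{k\in D}r_k&=H(X_1,U_D|G,U_{D^c})+\sum_{k\in D}H(V_k|G,V_0,U_k)\nonumber\\
&\qquad-H(X_1,U_D,V_D|G,V_0,U_{D^c},V_{D^c},Y_3),\label{id1}\\
E_1^*+r_0+r_1+r_2&=H(G,U_1,U_2,X_1)+H(V_0|G)+\sum_{k=1}^2H(V_k|G,V_0,U_k)\nonumber\\
&\qquad-H(G,U_1,U_2,X_1,V_0,V_1,V_2|Y_3).\label{id2}
\end{align}

\subsection{Comments}

\begin{remark}
The variable $A_k$ carries a submessage that the other encoder decodes. The variables $U_k$ and $X_k$ are the public and private layers. The common observation is described by $V_0$, and the observation of Encoder $k$ by $V_k$. The codeword of $U_0$ is indexed by the whole history of decoded submessages and common descriptions. A wrong hypothesis at a decoder is thus tested in one of two ways. While its history is correct, it must agree with the true $V_0$, which gives \eqref{reg-b}. Once its history is wrong, all its later codewords are independent of the output, which gives \eqref{reg-c}.
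\end{remark}

\begin{remark}
If $V_0,V_1,V_2$ are constant, then \eqref{region} reduces to the conditions of the superposition-only scheme of \cite[Section~4.1]{YT11}, with the private auxiliary variables taken to be the channel inputs.
\end{remark}

We now compare Theorem~\ref{th1} with the region $\mc R_{\rm Z}$ of \cite[Theorem~1]{Z14}. That region uses \eqref{pmf} with $U_0=Q$, with $A_1,A_2,V_0$ constant, and with test channels $p(v_k|q,u_k,y_k)$. Its rates are split as $R_k=R_{k0}+R_{kk}$, with nonnegative parts as in its proof. Suppress the conditioning on $Q$, so that $r_k=I(V_k;Y_k|U_k)$, and put
\begin{align*}
\Lambda&=I(U_2,V_2;U_1,V_1,X_1),&F&=I(U_1,V_1,U_2,V_2,X_1;Y_3),\\
F'&=I(U_2,V_2,X_1;Y_3|U_1,V_1),&F''&=I(U_1,V_1,X_1;Y_3|U_2,V_2).
\end{align*}
The conditions of \cite{Z14} for Decoder 1 are
\begin{subequations}\label{zaidi}
\begin{align}
R_1&\le F''+\Lambda-r_1,\label{z-a}\\
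R_1+R_{20}&\le F+\Lambda-r_1-r_2,\label{z-b}\\
R_{11}+R_{20}&\le\min\{F-r_1,F'\}+\Lambda-r_2,\label{z-c}\\
R_{11}&\le\min\{F'',F'\}+\Lambda-r_1-r_2,\\
R_{11}&\le I(X_1;Y_3|U_1,V_1,U_2,V_2)+\Lambda,\label{z-e}
\end{align}
\end{subequations}
and those for Decoder 2 are symmetric. Let $\mc R'_{\rm Z}$ be the region obtained when $\Lambda$ is replaced by $I(X_1;V_1,U_2,V_2|U_1)$ in \eqref{z-e} only, and likewise for Decoder 2.

\begin{proposition}\label{prop1}
(a) There is a channel for which $\mc R_{\rm Z}\not\subseteq\mc C$. (b) For every channel, $\mc R'_{\rm Z}\subseteq\mc R^{\text{in}}$.
\end{proposition}

\textbf{Proof:} (a) Let $X_1,X_2\in\mathbb F_2^2$, $Y_3=(X_1,X_2)$ and $Y_2=Y_4=X_1\oplus X_2$, and let $Y_1$ be constant. From $W_2$ and $Y_4^n$ one can compute $X_2^n$, then $X_1^n$, and hence $Y_3^n$. So both messages can be decoded from $Y_4^n$, and $R_1+R_2\le2$ on $\mc C$.

Take uniform independent inputs, $Q$ and $V_1$ constant, and $U_k=X_k$. Let $V_2$ be the first bit of $Y_2\oplus U_2=X_1$. Then $r_1=0$ and $r_2=1$. The tuple $(\Lambda,F,F',F'')$ equals $(1,4,2,1)$, and its counterpart for Decoder 2 equals $(1,2,1,2)$. The right-hand sides of \eqref{zaidi} are $(2,4,2,1,1)$ for Decoder 1 and $(2,2,2,1,1)$ for Decoder 2. The rates $R_{10}=0$ and $R_{11}=R_{20}=R_{22}=1$ meet all ten conditions. Hence $(1,2)\in\mc R_{\rm Z}\setminus\mc C$.

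(b) Use the same distribution, with $R_{1c}=R_{2c}=0$. Put $\nu=I(V_1;X_1|U_1)\ge0$. Substituting $H(X_1|U_1)=H(X_1|U_1,V_1)+\nu$ in \eqref{id1} gives
\begin{equation}\label{compare}
\begin{gathered}
E_1(\{1\})=F''+\Lambda-r_1+\nu,\qquad E_1(\{2\})=F'+\Lambda-r_2+\nu,\\
E_1(\{1,2\})=F+\Lambda-r_1-r_2+\nu.
\end{gathered}
\end{equation}
So \eqref{z-a}--\eqref{z-c} imply \eqref{reg-b} for $D\ne\emptyset$. By the chain rule, the corrected \eqref{z-e} is \eqref{reg-b} for $D=\emptyset$. Finally, $E_1^*$ exceeds $E_1(\{1,2\})$ by the unconditional information $I(Q;Y_3)$, which gives \eqref{reg-c}. Decoder 2 is symmetric. \eop

\section{Injective IC with Intermittent Feedback}\label{secIV}

\subsection{Capacity Region}

We work with a class that also allows noisy or state-dependent direct links.

\begin{definition}\label{def-class}
An IC-GF is \emph{injective with transparent feedback} if there are a finite state $S$ and functions $T_k=t_k(X_k)$ and $Z_k=z_k(T_k,S)$ such that, for $k=1,2$:
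\begin{itemize}
\item[1)] The state is i.i.d.\ over time, independent of the current inputs, and a component of all four outputs. Given $(X_1,X_2,S)$, the pairs $(Y_1,Y_3)$ and $(Y_2,Y_4)$ are independent, with laws $P_k(y_k,y_{k+2}|x_k,t_{k'},s)$.
\item[2)] The interference $T_{k'}$ is a function of $(X_k,Y_{k+2})$.
\item[3)] The variable $Z_{k'}$ is a function of $(X_k,Y_k)$, and the marginal $P_k(y_k|x_k,t_{k'},s)$ depends on $t_{k'}$ only through $z_{k'}(t_{k'},s)$.
\end{itemize}
\end{definition}

Put $Z=(S,Z_1,Z_2)$. This variable satisfies \eqref{common}, and it is a function of $(T_1,T_2,Y_{k+2})$ for each $k$. For a distribution $p(u)p(x_1|u)p(x_2|u)$, let
\begin{align*}
\alpha_k&=I(X_k;Y_{k+2}|U,T_1,T_2),\\
\beta_k&=I(X_k;Y_{k+2},Z|U,T_{k'}),\\
\gamma_k&=I(X_k,T_{k'};Y_{k+2},Z|U,T_k),\\
\lambda_k&=\min\{I(X_k,T_{k'};Y_{k+2}),\ I(X_k,T_{k'};Y_{k+2},Z|U)\}.
\end{align*}
Let $\mc R^*$ be the union, over such distributions with $|\mc U|\le|\mc X_1||\mc X_2|+7$, of the sets of nonnegative pairs with
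\begin{subequations}\label{cap}
\begin{align}
R_k&\le\min\{\beta_k,\lambda_k\},\qquad k=1,2,\\
R_1+R_2&\le\min\{\lambda_1+\alpha_2,\ \lambda_2+\alpha_1,\ \gamma_1+\gamma_2\},\\
2R_1+R_2&\le\lambda_1+\alpha_1+\gamma_2,\\
R_1+2R_2&\le\lambda_2+\alpha_2+\gamma_1.
\end{align}
\end{subequations}

\begin{theorem}\label{th2}
If the channel is injective with transparent feedback, then $\mc C=\mc R^{\text{in}}=\mc R^*$.
\end{theorem}

\textbf{Proof:} See Section~\ref{secVI}.

\subsection{Deterministic IC with Intermittent Feedback}

Let $Y_3=f_3(X_1,T_2)$ and $Y_4=f_4(X_2,T_1)$, where $f_3$ and $f_4$ are one-to-one in their second arguments. Let $S=(S_1,S_2)\in\{0,1\}^2$ be i.i.d.\ over time, with any joint law, and put $p_k=\Pr(S_k=1)$. Encoder $k$ observes $(S,S_k{\cdot}Y_{k+2})$. Write $\mc C^+$ for the capacity region when the decoders also observe $S$, as they do in \cite{KWD15}. Write $\mc C^-$ for the region when they do not, which is the model of \cite[Section~IV]{Z14}.

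\begin{corollary}\label{cor1}
(a) $\mc C^+$ is the region $\mc R^*$ with
\begin{align*}
\alpha_k&=H(Y_{k+2}|U,T_1,T_2),\\
\beta_k&=H(Y_{k+2}|U,T_{k'})+p_{k'}H(T_k|U,T_{k'},Y_{k+2}),\\
\gamma_k&=H(Y_{k+2}|U,T_k)+p_kH(T_{k'}|U,T_k,Y_{k+2}),\\
\lambda_k&=\min\{H(Y_{k+2}),\ H(Y_{k+2},S_2{\cdot}T_1,S_1{\cdot}T_2|U,S)\}.
\end{align*}
(b) Let $\sigma=H(S)\le2$. Then $\mc C^-\subseteq\mc C^+$, and $\mc C^-$ contains the region obtained by replacing $H(Y_{k+2})$ with $H(Y_{k+2})-\sigma$ in $\lambda_k$. Moreover, $(R_1,R_2)\in\mc C^+$ implies $((R_1-\sigma)^+,(R_2-\sigma)^+)\in\mc C^-$.
\end{corollary}

\textbf{Proof:} Part (a) is Theorem~\ref{th2} with $Z_k=S_{k'}{\cdot}T_k$. In (b), the inclusion $\mc C^-\subseteq\mc C^+$ is clear. Apply Theorem~\ref{th1} with the choice \eqref{choice} of Section~\ref{secVI}. Since $V_0=Z$ contains $S$, the numbers $E_k(D)$ are the same as in (a), while
\[
E_k^*=H(Y_{k+2})-H(Z|U,X_k,T_{k'},Y_{k+2})=H(Y_{k+2})-\sigma.
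\]
The rate-splitting argument of Section~\ref{secVI-A} uses no property of $\lambda_1,\lambda_2$, so it gives the stated inner region.

Each $\lambda_k$ drops by at most $\sigma$, and each linear inequality in \eqref{cap} contains at most one $\lambda_k$. This proves the last claim when $R_1,R_2>\sigma$. If $R_1>\sigma\ge R_2$, take $R_{10}=R_1-\sigma$ and all other parts zero. Then \eqref{region} is required only for $k=1$, and it follows from $R_1\le\min\{\beta_1,\lambda_1\}$. The other cases are symmetric or trivial. \eop

\begin{remark}
The cases $p_1=p_2=0$ and $p_1=p_2=1$ of (a) are the channels of \cite{EGC82} and \cite[Theorem~5]{ST11}. For the linear channels of \cite{KWD13}, capacity depends on $S$ only through $p_1,p_2$. This fails for nonlinear channels. Take binary inputs and the integer sum $Y_3=Y_4=Y=X_1+X_2$, and let $\pi=\Pr(S\ne(0,0))$. Here $\alpha_k=0$ and $\beta_k=\gamma_{k'}=H(X_k|U)$, so the largest sum rate in $\mc C^+$ is
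\[
C(\pi)=\max\min\{H(Y),\ (1-\pi)H(Y|U)+\pi H(X_1,X_2|U)\}.
\]
As $H(Y|U)\le3/2$, we have $C(\pi)\le(3+\pi)/2$. A fair sign $U$ with $\Pr(X_k=1|U)=1/2+\theta U$ and small $\theta>0$ shows that $C(1)>3/2$. Hence $C(2p)>C(p)$ for some $p\le1/2$. With $p_1=p_2=p$, identical states give $C(p)$, whereas links that are never active together give $C(2p)$.
\end{remark}

\begin{remark}
Part (b) can be exact. Let $X_k\in\mathbb F_2^q$, let $T_k$ be the top $m\le q/2$ bits of $X_k$ shifted to the bottom, and let $Y_{k+2}=X_k\oplus T_{k'}$ and $p_1=p_2=p$. Always $\gamma_k\le H(Y_{k+2}|T_k)+pH(T_{k'})\le q-m+pm$. Uniform independent inputs attain this, with $\alpha_k=q-m$ and $\beta_k=\lambda_k=q$. If $(1-2p)m\ge\sigma$, the pair $R_1=R_2=q-m+pm$ satisfies \eqref{cap} even with $\lambda_k=q-\sigma$. In that case $\mc C^-$ and $\mc C^+$ both have sum capacity $2(q-m+pm)$.
\end{remark}

\subsection{Separation from Earlier Inner Bounds}

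Call a sequence of codes \emph{message-determined} if $(X_1^n,X_2^n)$ equals a function of $(W_1,W_2)$ with probability tending to one. Let $\mc R_{\rm df}$ be the closure of the set of rates that such codes achieve. A scheme is message-determined if it uses the feedback only to decode submessages reliably. Thus $\mc R_{\rm df}$ contains both regions of \cite{YT11}, with and without binning.

Fix an integer $L\ge3$. Let $X_1=(K_1,J,N_1)$ and $X_2=(K_2,N_2)$, with $K_1,K_2,J\in\mathbb F_2^L$ and $N_1,N_2\in\mathbb F_2^{4L}$. Put $J'=J$ if $K_1=K_2$, and $J'=0$ otherwise. Let $S=(S',S'')$ be two independent fair bits, and let
\begin{equation}\label{example}
\begin{aligned}
Y_1&=S,&Y_2&=(S,\ S''{\cdot}(N_1\oplus N_2)),\\
Y_3&=(S,K_2,J',S'{\cdot}N_1),\quad&Y_4&=(S,\ N_1\oplus N_2).
\end{aligned}
\end{equation}
Definition~\ref{def-class} holds with $T_1=N_1$, $T_2=K_2$, $Z_1=S''{\cdot}N_1$ and $Z_2$ constant.

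\begin{proposition}\label{prop2}
For the channel \eqref{example}, $(4L,L)\in\mc R^{\text{in}}$. Every pair in the convex hull of $\mc R_{\rm Z}\cup\mc R'_{\rm Z}\cup\mc R_{\rm df}$ has $R_1\le3L+2$.
\end{proposition}

\textbf{Proof:} Take $U,J,N_1,N_2$ independent and uniform, and $K_1=K_2=U$. Then $(\alpha_1,\beta_1,\gamma_1,\lambda_1)=(L,4L,L,4L)$ and $(\alpha_2,\beta_2,\gamma_2,\lambda_2)=(4L,4L,6L,4L)$. The pair $(4L,L)$ satisfies \eqref{cap}.

On $\mc R_{\rm Z}\cup\mc R'_{\rm Z}$, \eqref{z-b} and \eqref{compare} give $R_1\le E_1(\{1,2\})\le I(X_1,X_2;Y_3|Q)$. Fix a value of $Q$, so that the inputs are independent, and let $\theta$ be the largest point mass of $K_2$. Then $H(K_2)\le1+(1-\theta)L$. Also $\Pr(K_1=K_2)\le\theta$, so $H(J')\le1+\theta L$. Since $H(S'{\cdot}N_1|S)\le2L$, we get $R_1\le3L+2$.

Now take a message-determined sequence. With probability at least $1-\epsilon_n$, where $\epsilon_n\to0$, we have $(N_1^n,K_2^n)=(\bar N,\bar K)$ for some functions $\bar N,\bar K$ of the messages. The feedback $Y_2$ is a function of $(X_2,S,S''{\cdot}N_1)$. So $K_2^n=\varphi(W_2,S'^n,S''^n,S''^n{\cdot}N_1^n)$ for some map $\varphi$, and
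\[
\Pr[\varphi(W_2,S'^n,S''^n,S''^n{\cdot}\bar N)\ne\bar K]\le\epsilon_n.
\]
This event involves only the messages and the states, whose joint law is unchanged when $S'^n$ and $S''^n$ are swapped. It follows that
\[
\Pr[\varphi(W_2,S''^n,S'^n,S'^n{\cdot}N_1^n)\ne K_2^n]\le2\epsilon_n.
\]
By Fano's inequality, $H(K_2^n|W_2,S^n,S'^n{\cdot}N_1^n)=o(n)$. Therefore
\[
nR_1\le H(Y_3^n|W_2,S^n)+o(n)\le H(S'^n{\cdot}N_1^n|S^n)+H(J'^n)+o(n)\le3Ln+o(n),
\]
so $R_1\le3L$ on $\mc R_{\rm df}$. \eop

\section{Proof of Achievability (Theorem~\ref{th1})}\label{secV}

Fix a distribution \eqref{pmf} and rates, not both zero, that satisfy \eqref{region}. Let $\mu$ be the smallest positive number among the six split rates. Fix $\eta\in(0,1)$, put $\kappa=R_1+R_2+2(r_0+r_1+r_2)+5$, and choose integers $B,B_0$ and a number $\delta$ with
\begin{equation}
B>B_0\ge\frac{\kappa+2}{\eta\mu},\qquad0<\delta<\min\Big\{\eta\mu,\frac1{4B}\Big\}.\label{params}
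\end{equation}
The code has $B$ blocks of length $n$. We ignore integer rounding, and define conditional laws arbitrarily on null events. Descriptions are selected by rejection sampling, as in \cite{HJMR10}.

\begin{lemma}\label{lem-select}
Let $(C^n,O^n)$ be i.i.d.\ according to $p(c,o)$. Given them, draw $2^{n(I(V;O|C)+\delta)}$ independent words from $\mathsf Q=\prod_ip(v_i|C_i)$. There is a randomized rule that selects one word so that its law given $(C^n,O^n)$ has vanishing expected total variation distance from $\mathsf P=\prod_ip(v_i|C_i,O_i)$.
\end{lemma}

\textbf{Proof:} Let $M=2^{n(I(V;O|C)+\delta/2)}$. Accept each word $\dv v$ independently with probability $\min\{1,\mathsf P(\dv v)/(M\mathsf Q(\dv v))\}$. Select the first accepted word, or the first word if none is accepted. Put $\omega=\sum_{\dv v}\min\{\mathsf P(\dv v),M\mathsf Q(\dv v)\}\le1$. The law of large numbers gives $\mathbb E\,\omega\to1$. No word is accepted with probability at most $\exp(-\omega2^{n\delta/2})$. An accepted word has law $\min\{\mathsf P,M\mathsf Q\}/\omega$, which is within $1-\omega$ of $\mathsf P$. \eop

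We also use the following standard bound. Fix a sequence $\dv o$. Draw words $\dv f_1,\dots,\dv f_d$ in order, each letter by letter from the conditional law of $F_i$ given its parents $\Pi_i$, which are among the components of $O$ and the earlier $F$'s. If the typicality parameter is small enough, then
\begin{equation}
\Pr[(\dv f_1,\dots,\dv f_d,\dv o)\text{ is typical}]\le2^{-n\left(\sum_iH(F_i|\Pi_i)-H(F_1,\dots,F_d|O)-\delta\right)}.\label{typ}
\end{equation}
Indeed, there are at most $2^{n(H(F_1,\dots,F_d|O)+\delta/2)}$ typical completions of $\dv o$, and each has probability at most $2^{-n(\sum_iH(F_i|\Pi_i)-\delta/2)}$.

\textbf{Codebook Generation:} Write $w_k=(m_k(1),\dots,m_k(B),w_{k0},w_{kk})$. The parts $w_{k0}$ and $w_{kk}$ have $nB(1-\eta)R_{k0}$ and $nB(1-\eta)R_{kk}$ bits; as in \cite{LKGC11,Z14}, they are repeated in every block. The part $m_k(b)$ has $n(1-\eta)R_{kc}$ bits for $b\le B-B_0$, and equals $1$ for later $b$. The description indices $l_j(b)$, $j=0,1,2$, have $n(r_j+\delta)$ bits, and $l_1(0)=l_2(0)=1$. The \emph{history} after block $b$ is
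\[
h_b=\big(m_1(i),m_2(i),l_0(i)\big)_{i\le b},
\]
with $h_0$ empty. Each block has its own independent codebook. In block $b$, the following words are drawn for every value $h$ of $h_{b-1}$ and all values of the other indices. Each is drawn letter by letter from its conditional law under \eqref{pmf}, independently given its parents.
\begin{itemize}
\item[1)] Draw $\dv u_0(h)$, and draw $\dv a_k(h,m_k)$ with parent $\dv u_0$. Write $\dv g=(\dv u_0,\dv a_1,\dv a_2)$.
\item[2)] Draw $\dv u_k(h,m_k,w_{k0},l_k')$ with parents $(\dv u_0,\dv a_k)$.
\item[3)] Draw $\dv x_k(h,w_k,l_k')$ with parents $(\dv u_0,\dv a_k,\dv u_k)$, where $m_k=m_k(b)$ and $w_{k0}$ are read from $w_k$. Note that the index is the \emph{whole} message $w_k$.
\item[4)] Draw $\dv v_0(h,m_1,m_2,l_0)$ with parent $\dv g$, and draw $\dv v_k(h,m_1,m_2,l_0,w_{k0},l_k',l_k)$ with parents $(\dv g,\dv v_0,\dv u_k)$.
\end{itemize}
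The random numbers needed by Lemma~\ref{lem-select} are part of the codebook.

\textbf{Encoding:} In block $b$, Encoder $k$ sends $\dv x_k(h_{b-1},w_k,l_k(b-1))$. After the block, it takes three steps.
\begin{itemize}
\item[1)] It estimates $m_{k'}(b)$ as the unique index for which $(\dv u_0,\dv a_1,\dv a_2,\dv u_k,\dv x_k,\dv y_k)$ is typical, with default $1$.
\item[2)] It computes $\dv z$ by \eqref{common} and selects $l_0(b)$ by Lemma~\ref{lem-select}, with $C=G$ and $O=Z$. Both encoders use the same random numbers here. This determines $h_b$.
\item[3)] It selects $l_k(b)$ by Lemma~\ref{lem-select}, with $C=(G,V_0,U_k)$ and $O=(X_k,Y_k)$.
\end{itemize}

\textbf{Decoding:} We describe Decoder 1, assuming $R_1>0$; Decoder 2 is symmetric. A \emph{path} consists of $\hat w_1$, $\hat w_{20}$ and $(\hat m_2(b),\hat l_0(b),\hat l_1(b),\hat l_2(b))_{b\le B}$. In each block it specifies words $(\dv g,\dv u_1,\dv u_2,\dv x_1,\dv v_0,\dv v_1,\dv v_2)$. The path \emph{passes} if these words are typical with $\dv y_3$ in every block. The decoder outputs the message $\hat w_1$ of any passing path.

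\textbf{Error Analysis:} Consider the aided run, in which each encoder is handed the true $m_{k'}(b)$ in step 1. In this run the encoders agree on $\dv z$ and $h_b$ almost surely. The actual run coincides with it unless an estimate in step 1, computed in the aided run, is wrong. It therefore suffices to analyze the aided run.

Call a word of block $b$ \emph{exposed} if it is one of the true words $\dv u_0,\dv a_k,\dv u_k,\dv x_k$, or belongs to one of the three lists searched in steps 2 and 3. Let $\mc F$ consist of the messages, the exposed words, the channel outputs and the selection randomness. The aided run reads only exposed words, and the parents of exposed words are exposed. Hence, given $\mc F$, all true indices are fixed, and the unexposed words keep their generating laws, independently across blocks.

\emph{The true path.} The codebook of block $b$ is independent of the messages and of earlier blocks. So the true $(\dv g,\dv u_1,\dv u_2,\dv x_1,\dv x_2)$ and the outputs of that block are i.i.d.\ with the law in \eqref{pmf}. Apply Lemma~\ref{lem-select} to $\dv v_0$, $\dv v_1$ and $\dv v_2$ in turn. The whole true tuple is then within $o(1)$ in total variation of the i.i.d.\ law, so the true path passes with probability tending to one.

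\emph{The encoders.} If $R_{kc}=0$, there is nothing to estimate. Otherwise, by \eqref{typ} and \eqref{reg-a}, some wrong value of $m_k(b)$ passes step 1 with probability at most $2^{-n(\eta R_{kc}-\delta)}$. This tends to zero by \eqref{params}.

\emph{Wrong paths.} Condition on $\mc F$, and consider paths with $\hat w_1\ne w_1$. Group them according to which of $\hat w_{10},\hat w_{11},\hat w_{20}$ are wrong, and according to the first block $j$ with $\hat h_j\ne h_j$. Put $j=B+1$ if there is none. There are at most $8(B+1)$ groups.

Fix a group. Let $\rho$ be the sum of those rates among $R_{10},R_{11},R_{20}$ whose messages are wrong. There are at most $2^{nB(1-\eta)\rho}$ choices of $(\hat w_{10},\hat w_{11},\hat w_{20})$, and we charge a factor $2^{n(1-\eta)\rho}$ to each block. To block $b$ we also charge the choices of
\[
\hat m_1(b),\quad\hat m_2(b),\quad\hat l_0(b),\quad\hat l_1(b-1),\quad\hat l_2(b-1).
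\]
The probability bounds below depend only on the group and on the indices charged to the block. So the union bound over the group is at most a product of one factor per block, times the number of choices of $(\hat l_1(B),\hat l_2(B))$.

\emph{Blocks $b<j$.} Here $\hat m_1(b),\hat m_2(b),\hat l_0(b)$ are correct, so $\dv g$ and $\dv v_0$ are the true words. Let $D$ be the set of $k$ for which $(\hat w_{k0},\hat l_k(b-1))$ is wrong. For $k\notin D$, the words $\dv u_k,\dv v_k$ are exposed, whatever $\hat l_k(b)$ is. For $k\in D$, they are unexposed. The word $\dv x_1$ is unexposed because $\hat w_1\ne w_1$. By \eqref{pmf},
\[
H(X_1|U_0,A_1,U_1)+\sum_{k\in D}H(U_k|U_0,A_k)=H(X_1,U_D|G,U_{D^c}).
\]
So \eqref{typ} and \eqref{id1} bound the probability of passing this block by $2^{-n(E_1(D)+\sum_{k\in D}r_k-\delta)}$. At most $2^{n\sum_{k\in D}(r_k+\delta)}$ choices of the charged indices lead to $D$. Since $D$ contains every $k$ with $\hat w_{k0}\ne w_{k0}$, \eqref{reg-b} gives $E_1(D)\ge\rho$. Summing over $D$, the factor of this block is at most
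\begin{equation}
4\cdot2^{-n(\eta\rho-3\delta)}.\label{before}
\end{equation}

\emph{Blocks $b>j$.} Here $\hat h_{b-1}\ne h_{b-1}$, so all words of the path are unexposed. By \eqref{typ} and \eqref{id2}, the probability of passing is at most $2^{-n(E_1^*+r_0+r_1+r_2-\delta)}$. The charged indices have at most $2^{n((1-\eta)(R_{1c}+R_{2c})+r_0+r_1+r_2+3\delta)}$ values. By \eqref{reg-c}, $E_1^*\ge R_{1c}+R_{2c}+\rho$ and $E_1^*\ge R_1\ge\mu$. The factor of this block is thus at most
\begin{equation}
2^{-n(\eta E_1^*-4\delta)}\le2^{-n(\eta\mu-4\delta)}.\label{after}
\end{equation}

\emph{Block $j$ and the last indices.} Bound the probability by one. The charges of block $j$, if $j\le B$, and the choices of $(\hat l_1(B),\hat l_2(B))$ together contribute at most $2^{n\kappa}$.

At least $B_0$ blocks have a factor of at most $4\cdot2^{-n(\eta\mu-4\delta)}$. Indeed, if $(\hat w_{10},\hat w_{11})$ is wrong, then $\rho\ge\mu$, and \eqref{before} and \eqref{after} give this for every block other than $j$. If it is correct, then some $\hat m_1(b)$ is wrong. In that case $j\le B-B_0$, and \eqref{after} applies to at least $B_0$ blocks. Every remaining block other than $j$ has a factor of at most $4\cdot2^{4n\delta}$. By \eqref{params}, some wrong path passes with probability at most
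\[
8(B+1)\,4^B\,2^{-n(B_0\eta\mu-\kappa-4B\delta)}\le8(B+1)\,4^B\,2^{-n}.
\]

The total error probability, averaged over codebooks, therefore vanishes as $n\to\infty$. So it vanishes for some sequence of deterministic codes. User $k$ has rate at least $(1-\eta)(1-B_0/B)R_k$. Letting $B\to\infty$ and then $\eta\to0$ completes the proof. \eop

\section{Proof of the Capacity Region (Theorem~\ref{th2})}\label{secVI}

By Theorem~\ref{th1}, it suffices to show $\mc R^*\subseteq\mc R^{\text{in}}$ and $\mc C\subseteq\mc R^*$.

\subsection{Direct Part}\label{secVI-A}

Choose
\begin{equation}
U_0=U,\quad U_k=T_k,\quad V_0=Z,\quad A_1,A_2,V_1,V_2\text{ constant},\quad R_{1c}=R_{2c}=0.\label{choice}
\end{equation}
Since $Z$ is a function of $(T_1,T_2,Y_{k+2})$, we obtain
\[
E_k(\emptyset)=\alpha_k,\quad E_k(\{k\})=\beta_k,\quad E_k(\{k'\})=\gamma_k,\quad\min\{E_k(\{1,2\}),E_k^*\}=\lambda_k.
\]
Let $(R_1,R_2)$ satisfy \eqref{cap}. As $R_k\le\beta_k$, it remains to find $R_{10},R_{20}$ with
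\[
\xi_k^-:=(R_k-\alpha_k)^+\le R_{k0}\le\min\{R_k,\lambda_{k'}-R_{k'}\}=:\xi_k^+,\qquad k=1,2,
\]
and $R_2-\gamma_2\le R_{20}-R_{10}\le\gamma_1-R_1$. These three intervals are nonempty by \eqref{cap}. The difference $R_{20}-R_{10}$ can take any value in $[\xi_2^--\xi_1^+,\xi_2^+-\xi_1^-]$. So it suffices to check $\xi_2^--\xi_1^+\le\gamma_1-R_1$ and its symmetric counterpart. This inequality amounts to
\[
0\le\gamma_1,\qquad R_1+R_2\le\lambda_2+\gamma_1,\qquad R_2\le\alpha_2+\gamma_1,\qquad R_1+2R_2\le\lambda_2+\alpha_2+\gamma_1.
\]
The first is trivial and the last is part of \eqref{cap}. The second follows from \eqref{cap} and $\alpha_1\le\gamma_1$. The third follows from
\[
\beta_2\le I(X_2;Y_4,T_2|U,T_1)=H(T_2|U)+\alpha_2,\qquad\gamma_1\ge I(T_2;Y_3|U,X_1)=H(T_2|U).
\]

\subsection{Converse Part}

The side information that we give to the decoders follows \cite{EGC82,KWD13}. Conditional independence of the inputs given the common past is the device of \cite{W82,ST11}. We need it in the following form.

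\begin{lemma}\label{lem-ci}
For every code and every $i$:
\begin{itemize}
\item[(a)] $(W_1,Y_1^i,Y_3^i)$ and $(W_2,Y_2^i)$ are independent given $(Z^i,T_2^i)$;
\item[(b)] $(W_1,Y_1^i)$ and $(W_2,Y_2^i)$ are independent given $Z^i$.
\end{itemize}
\end{lemma}

\textbf{Proof:} By Definition~\ref{def-class}, the joint law of the variables in (a) is $p(w_1)p(w_2)$ times the product, over the times up to $i$, of
\[
p(s)\,\Big[P_1(y_1,y_3|x_1,t_2,s)\,\mathbf 1\{z_1=z_1(t_1(x_1),s)\}\Big]\,\Big[P_2(y_2|x_2,z_1,s)\,\mathbf 1\{t_2=t_2(x_2),\ z_2=z_2(t_2,s)\}\Big].
\]
Here $x_k$ is a function of $w_k$ and the past values of $y_k$. For fixed $(z^i,t_2^i)$, the first brackets depend only on $(w_1,y_1^i,y_3^i)$ and the second only on $(w_2,y_2^i)$. This proves (a). Summing over $y_3^i$ turns the kernel in the first bracket into $P_1(y_1|x_1,z_2,s)$. After that, $t_2^i$ appears only in the second brackets, and summing over it proves (b). \eop

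Take a sequence of codes with vanishing error probability. Let $\Theta$ be uniform on $[1:n]$ and independent of everything else. Put $U=(\Theta,Z^{\Theta-1})$, and take all channel variables at time $\Theta$. By Lemma~\ref{lem-ci}(b), the law of $(U,X_1,X_2)$ has the form $p(u)p(x_1|u)p(x_2|u)$. The outputs depend on $U$ only through the inputs. Define
\[
\tau_k=\frac1n\sum_{i=1}^nH(T_k[i]\,|\,T_k^{i-1},Z^{i-1})\ge0.
\]
The tuple $\Omega_i=(W_1,Y_1^{i-1},Y_3^{i-1})$ determines $X_1^i$, $T_2^{i-1}$ and $Z^{i-1}$. Together with $Y_3[i]$, it also determines $T_2[i]$. Hence
\begin{align}
H(Y_3[i]\,|\,\Omega_i)&=H(T_2[i]\,|\,\Omega_i)+H(Y_3[i]\,|\,\Omega_i,T_2[i])\nonumber\\
&=H(T_2[i]\,|\,T_2^{i-1},Z^{i-1})+H(Y_3[i]\,|\,X_1[i],T_2[i]).\label{neg}
\end{align}
The last step uses Lemma~\ref{lem-ci}(a), the fact that $T_2[i]$ is a function of $(W_2,Y_2^{i-1})$, and memorylessness.

Let $\Gamma$ be any subtuple of $(Z,T_1,T_2)$. Fano's inequality gives $n(R_1-\epsilon_n)\le I(W_1;Y_3^n,\Gamma^n)$ with $\epsilon_n\to0$. Since $\Omega_i$ determines $\Gamma^{i-1}$,
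\[
H(Y_3[i],\Gamma[i]\,|\,W_1,Y_3^{i-1},\Gamma^{i-1})\ge H(Y_3[i]\,|\,\Omega_i).
\]
The chain rule and \eqref{neg} now give
\begin{equation}
R_1-\epsilon_n\le\frac1n\sum_{i=1}^nH(Y_3[i],\Gamma[i]\,|\,\Gamma^{i-1})-H(Y_3|X_1,T_2)-\tau_2.\label{master}
\end{equation}
To bound the average in \eqref{master}, first split off the entropies of those $T_k[i]$ that belong to $\Gamma[i]$, and then drop conditioning. This yields
\[
\begin{array}{c|l}
\Gamma&\text{upper bound on the average}\\\hline
\emptyset&H(Y_3)\\
Z&H(Y_3,Z|U)\\
(Z,T_1)&\tau_1+H(Y_3,Z|U,T_1)\\
(Z,T_2)&\tau_2+H(Y_3,Z|U,T_2)\\
(Z,T_1,T_2)&\tau_1+\tau_2+H(Y_3|U,T_1,T_2).
\end{array}
\]
The last row uses that $Z$ is a function of $(T_1,T_2,Y_3)$. For the same reason, $H(Y_3|X_1,T_2)=H(Y_3,Z|U,X_1,T_2)$. Substituting in \eqref{master}, and arguing symmetrically for user 2, we get
\begin{equation}
R_k-\epsilon_n\le\min\{\lambda_k-\tau_{k'},\ \gamma_k+\tau_k-\tau_{k'},\ \beta_k,\ \alpha_k+\tau_k\},\qquad k=1,2.\label{four}
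\end{equation}
The single-rate bounds in \eqref{cap} follow, up to $\epsilon_n$, because $\tau_{k'}\ge0$. The other bounds follow by adding terms of \eqref{four} in which $\tau_1$ and $\tau_2$ cancel:
\begin{align*}
R_1+R_2-2\epsilon_n&\le(\lambda_k-\tau_{k'})+(\alpha_{k'}+\tau_{k'}),\\
R_1+R_2-2\epsilon_n&\le(\gamma_1+\tau_1-\tau_2)+(\gamma_2+\tau_2-\tau_1),\\
2R_k+R_{k'}-3\epsilon_n&\le(\lambda_k-\tau_{k'})+(\alpha_k+\tau_k)+(\gamma_{k'}+\tau_{k'}-\tau_k).
\end{align*}

Finally, apply the support lemma \cite[Appendix~C]{GK11} on the compact connected set of product input laws. It preserves the averages of $d$ continuous functions with $d$ mass points. We preserve $p(x_1,x_2)$, which takes $|\mc X_1||\mc X_2|-1$ functions, and the eight mutual informations in $\alpha_k,\beta_k,\gamma_k,\lambda_k$ that are conditioned on $U$. Thus $|\mc U|\le|\mc X_1||\mc X_2|+7$ suffices. The set of such distributions is compact, so $\mc R^*$ is closed, and passing to a convergent subsequence as $n\to\infty$ gives $(R_1,R_2)\in\mc R^*$. \eop

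\end{document}
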